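\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\emb}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OR}{\mathrm{OR}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{A Head-Count Hierarchy for Multi-Head Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can wider attention heads make up for having fewer of them? We study this question in Adler's \emph{Relational Graph Recognition} framework, allowing arbitrary embeddings and arbitrary real weights. For every $h$, we give an explicit family of graphs that is recognized by $h+1$ heads of width $4$ but \textbf{not by $h$ heads of any bounded width}. The separation follows from a Ramsey theorem for low-rank matrices: on a suitable subconfiguration, the sign of any bounded-rank matrix is a parity of the halfspace relations that define the graph. This determines the exact number of bounded-width heads needed for every Boolean combination $f$ of these relations, namely the Fourier dimension of $f$. The hierarchy also holds for softmax attention with any fixed margin. For deep hard-attention Transformers on token pairs, $L$ layers of $h$ heads suffice at bounded size exactly when $f$ has a parity decision tree with $L$ rounds of $h$ queries. The proofs use compactness and give no rate of growth for the required width.
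\end{abstract}

\section{Introduction}

A self-attention layer divides its key--query budget among $h$ heads of width $d_k$ \cite{vaswani}. We ask whether the number of heads is a resource in its own right. If a layer loses one head, is there any increase in the width of the others that restores what it could express, regardless of vocabulary size?

Adler \cite{adler} introduced a setting in which such questions can be posed for the key--query channel alone. He argued that several heads help even when there is no need to attend to several places at once, because they reduce interference between superposed embeddings. As he notes, this argument compares designs within one template and is not a lower bound for all single-head layers. His general lower bound involves only the total key dimension $D_K=h\,d_k$, so it does not distinguish one division of the budget from another.

We prove a separation that holds against every embedding and every choice of weights, at every head count. It already appears on contexts of two tokens, so parallel attention to several targets plays no part in it.

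\paragraph{Problem formulation.}
In Relational Graph Recognition (RGR), the vocabulary is the vertex set of a directed graph. Given any context of distinct vertices, the layer must decide which ordered pairs in the context are edges. One head of width $m$ recognizes any graph on $m$ vertices, so the question of interest concerns widths that do not grow with the vocabulary.

\paragraph{Head-count question.}
For a family of graphs, what is the least $h$ such that $h$ heads of some fixed width recognize every member? We answer this for an explicit family $G_{f,M}$, where $M$ is a size parameter. Its edges are obtained by applying a Boolean function $f$ to $H$ halfspace relations, each computable by a head of width $4$.

\paragraph{Summary of results.}
\begin{itemize}
\item \textbf{A strict hierarchy.} The union of $h+1$ of these relations is recognized by $h+1$ heads of width $4$. With $h$ heads, the required width tends to infinity with $M$ (Corollary~\ref{cor:hierarchy}).
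\item \textbf{The exact head count.} For any $f$, the number of bounded-width heads needed is the least number of parities that determine $f$. The lower bound allows the scores to be combined by any piecewise linear rule of bounded size (Theorem~\ref{thm:count}).
\item \textbf{Softmax and values.} The hierarchy persists for softmax attention with any fixed margin, and for a block with a value channel and a Lipschitz readout (Theorems~\ref{thm:softmax} and~\ref{thm:block}).
\item \textbf{Heads versus depth.} For hard-attention Transformers with ReLU layers, the feasible combinations of depth and head count are exactly those of parity decision trees for $f$ (Theorem~\ref{thm:deep}).
\item \textbf{A common cause.} All of these follow from one structural result, the \emph{parity theorem} (Theorem~\ref{thm:parity}). However wide a head is, a large enough instance contains a copy of any given smaller instance on which that head computes a single parity.
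\end{itemize}

\section{Related Work}

\paragraph{Sign-rank.}
Up to an additive constant, the least width of a single thresholded head is the \emph{sign-rank} of the graph \cite{ps}. Closest to our work are results on how sign-rank behaves under intersection. Bun, Mande and Thaler \cite{bmt} proved a quasipolynomial increase. Bun and Juvekar \cite{bj} recently proved an exponential one: two matrices of sign-rank $\Theta(d)$ can have an intersection of sign-rank $2^{\Theta(d)}$. In our terms, both compare two heads with one. Sign-rank has also been used to compare multi-vector with single-vector retrieval \cite{multivec}.

These bounds rest on Forster's method \cite{forster}. That method cannot give an unbounded lower bound for Boolean combinations of boundedly many bounded-rank sign matrices, because such combinations have large monochromatic rectangles \cite{apprs,hhptz}. The first level of our hierarchy, $h=1$, corresponds to the question of whether these combinations have bounded sign-rank \cite{hhptz,ghis}. Our main concern is the higher levels and the exact classification. A lower bound for one head does not yield them, since several heads may divide the edges among themselves in an arbitrary way. We know of no earlier separation of this kind between $h$ and $h+1$ heads for $h\ge2$. Unlike \cite{bj}, our bounds are not quantitative.

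\paragraph{Head counts in other models.}
Rajaraman, Sundaram and Tesfaye \cite{rst} show that a single attention layer with a linear readout needs exactly $k$ heads for the parity of $k$ input tokens. Hsu and Xu \cite{hx} treat polynomial readouts, and Yu et al.\ \cite{yu} prove separations for approximation tasks on long sequences. These results concern how values from many positions are pooled, whereas ours concern a single pair of tokens. In the opposite direction, Amsel, Yehudai and Bruna \cite{ayb} show that many narrow heads can be a poor substitute for one wide head.

\paragraph{Ideas we borrow.}
That an intersection of halfspaces resists representation by one polynomial goes back to Minsky and Papert \cite{mp}; see also \cite{sherstov}. That an orthant in $\R^H$ needs $H$ polynomial inequalities is classical in real algebraic geometry \cite{abr}. The reason is that near the corner, at well-separated scales, every polynomial has the sign of a monomial. We extend this reasoning to low-rank matrices whose factors have no regularity at all. We also use Forster's idea of changing basis before normalizing, although we choose the basis differently. Lemma~\ref{lem:smoothing} is a standard type of Fourier estimate for typical projections \cite{peres}. The final step magnifies a typical point by Heisenberg dilations, in the spirit of \cite{pansu}.

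\section{Modeling the Attention Layer}\label{sec:model}

Each vertex $i$ has an embedding $\emb_i\in\R^{d_{\mathrm{model}}}$. Head $k$ has matrices $W_Q^{(k)},W_K^{(k)}\in\R^{d_{\mathrm{model}}\times d_k}$ and produces scores
\[
S^{(k)}_{ij}=\emb_i^\top W_Q^{(k)}W_K^{(k)\top}\emb_j .
\]
Only pairs of distinct vertices are tested. Unless stated otherwise, the embeddings, their dimension and the weights are unrestricted and may depend on the graph. The constraint on a head is then that its score matrix has rank at most $d_k$.

\paragraph{Max-over-heads.}
As in \cite{adler}, this variant declares an edge when $\max_kS^{(k)}_{ij}>\tau$.

\paragraph{General aggregators.}
A \emph{$B$-test aggregator} decides by a Boolean function of $B$ tests $\ell(S^{(1)}_{ij},\dots,S^{(h)}_{ij})>0$, each with an affine function $\ell$. Max-over-heads is an $h$-test aggregator. A thresholded ReLU network that reads the $h$ scores is a $B$-test aggregator with $B$ depending only on its number of units, since under each activation pattern all pre-activations are affine in the scores.

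\paragraph{Softmax.}
In a context $\mathcal C$, put
\[
w^{(k)}_{ij}=\frac{\exp(S^{(k)}_{ij}/\sqrt{d_k})}{\sum_{l\in\mathcal C}\exp(S^{(k)}_{il}/\sqrt{d_k})},
\qquad A_{ij}=\sum_{k=1}^h w^{(k)}_{ij}.
\]
The layer has \emph{relative margin} $\gamma\in(0,1)$ if, for some $\tau>0$, we have $A_{ij}\ge(1+\gamma)\tau$ on edges and $A_{ij}\le(1-\gamma)\tau$ on non-edges.

\paragraph{The graphs.}
Fix $H\ge1$. A \emph{source} $p=(x,a)$ and a \emph{target} $q=(y,b)$ are points in two separate copies of $(\R^2)^H\times\R^H$. Define vectors in $\R^H$ by
\[
x\star y=(\langle x_i,y_i\rangle)_{i\le H},\qquad
t_x(q)=x\star y+b,\qquad
s(p,q)=t_x(q)-a .
\]
A \emph{configuration} consists of a finite nonempty set of sources and a finite nonempty set of targets such that no $s_i(p,q)$ is zero. Each source--target pair then has a sign vector $\sigma(p,q)=\sgn s(p,q)\in\{\pm1\}^H$.

The \emph{grid} $\Gamma_M$ contains all sources and targets with coordinates in $[-M,M]$ such that $x,y,b$ are integral and each $a_i\in\mathbb Z+\frac12$. Thus $|s_i|\ge\frac12$ on the grid. For a nonconstant $f:\{\pm1\}^H\to\{0,1\}$, the graph $G_{f,M}$ has the points of $\Gamma_M$ as its vertices. Its edges are the source--target pairs with $f(\sigma(p,q))=1$.

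For $T\subseteq[H]$, let $\chi_T(\sigma)=\prod_{i\in T}\sigma_i$. A \emph{signed parity} is a function $\pm\chi_T$, where $T$ may be empty. The \emph{Fourier dimension} $\dim f$ is the least number of parities whose values determine $f$. Let $\OR_H(\sigma)=1$ when some $\sigma_i=1$. Then $\dim\OR_H=H$, since fewer than $H$ parities cannot single out one point of the cube.

\section{Explicit Constructions}\label{sec:upper}

\paragraph{Construction I: unions.}
Embed a source as $(x,a,1)$ and a target as $(y,b,1)$, in disjoint sets of coordinates. Head $k$ gives a source the query $(x_k,1,-a_k)$ and a target the key $(y_k,b_k,1)$. Queries of targets and keys of sources are zero. The score is $s_k(p,q)$ on source--target pairs and zero elsewhere. With $\tau=0$, max-over-heads recognizes $G_{\OR_H,M}$ using $H$ heads of width $4$.

\paragraph{Construction II: parities.}
Let $T$ be nonempty. The tensor products of the queries and of the keys indexed by $T$ give one head of width $4^{|T|}$ with score $\prod_{i\in T}s_i(p,q)$. Its sign is $\chi_T(\sigma)$ on source--target pairs, and it vanishes on all other pairs.

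\paragraph{Construction III: unions under softmax.}
Give the vertices distinct angles $\theta_i\in[0,2\pi)$. Whenever $i,j$ are both sources or both targets, add
\[
K+K'\big(\cos(\theta_i-\theta_j)-1\big)
\]
to each score in Construction~I. This uses six more dimensions per head. Choose $K$ larger than every $|s_k|$, and choose $K'$ so large that the added term is at most zero for $i\ne j$. The score $K$ of a vertex with itself now exceeds all its other scores.

Scale the weights so that the logits are $\beta$ times these scores, and set $\tau=e^{\beta(1/4-K)}$. As $\beta\to\infty$, every softmax denominator is $(1+o(1))e^{\beta K}$, uniformly over contexts. Hence $A_{ij}/\tau\ge(1-o(1))e^{\beta/4}$ on edges, and $A_{ij}/\tau\le He^{-\beta/4}$ on non-edges. So $H$ heads of width $10$ recognize $G_{\OR_H,M}$ in every context, with any relative margin.

\section{Why Width Cannot Replace Heads}\label{sec:main}

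\begin{theorem}[Exact head count]\label{thm:count}
Let $f:\{\pm1\}^H\to\{0,1\}$ be nonconstant.
\begin{enumerate}
\item For every $M$, the graph $G_{f,M}$ is recognized by $\dim f$ heads of width $4^H$ with an $(H+1)$-test aggregator.
\item Let $h<\dim f$. For every $B$ and all sufficiently large $M$, no $h$ heads of width at most $B$ recognize $G_{f,M}$ with a $B$-test aggregator.
\item Max-over-heads recognizes the graphs $G_{f,M}$ with $D_K$ bounded independently of $M$ if and only if $f^{-1}(0)$ is a coset of a subgroup of $\{\pm1\}^H$.
\end{enumerate}
\end{theorem}

Part 2 and Construction~I give the hierarchy.

\begin{corollary}[Hierarchy]\label{cor:hierarchy}
For every $h\ge1$, max-over-heads recognizes $G_{\OR_{h+1},M}$ with $h+1$ heads of width $4$. The least width at which $h$ heads recognize it tends to infinity with $M$, whatever embeddings and weights are used.
\end{corollary}

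We derive Theorem~\ref{thm:count} from a statement about a single matrix. A \emph{copy} of a configuration $\Gamma$ in a configuration $\Gamma'$ is a map that sends sources to sources and targets to targets and preserves every $\sigma(p,q)$. For a real matrix $P$ indexed by sources and targets, the \emph{test} of $P$ equals $+1$ where $P>0$ and $-1$ elsewhere.

\begin{theorem}[Parity theorem]\label{thm:parity}
For every configuration $\Gamma$ and every $r$, there is a configuration $\Gamma'$ with the following property. For every matrix $P$ on $\Gamma'$ of rank at most $r$, there is a copy of $\Gamma$ in $\Gamma'$ on which the test of $P$ is a signed parity of $\sigma$.
\end{theorem}

The proof is in Section~\ref{sec:proof}. Because the theorem returns a whole configuration, it can be applied to many matrices in turn.

Let $\Gamma_*$ be the following configuration. Fix a unit vector $e\in\R^2$. For $\xi,\zeta\in\{\pm1\}^H$, take the source $((\xi_ie)_i,0)$ and the target $((\zeta_ie)_i,0)$. Their sign vector is the coordinatewise product $\xi\zeta$, so every sign vector occurs. Call a matrix \emph{additive} if it has the form $\phi(p)+\psi(q)$.

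\begin{corollary}[Many tests at once]\label{cor:many}
Fix $H$ and $B$, and let $M$ be sufficiently large. For any $B$ matrices on $\Gamma_M$ of rank at most $B$, there is a copy of $\Gamma_*$ on which all their tests are signed parities. The tests of the additive matrices among them are constant on this copy.
\end{corollary}

\begin{proof}
Put $\Gamma^{(0)}=\Gamma_*$, and obtain $\Gamma^{(j+1)}$ from $\Gamma^{(j)}$ by Theorem~\ref{thm:parity} with $r=B$. The configuration $\Gamma^{(B)}$ has a copy in every large grid. Indeed, multiplying $x,y$ by $K$ and $a,b$ by $K^2$ multiplies $s$ by $K^2$, while rounding to the grid changes $s$ by $O(K)$.

Pull the matrices back to $\Gamma^{(B)}$, which does not increase their ranks. Pass to a copy of $\Gamma^{(B-1)}$ on which the first test is a signed parity, then to a copy of $\Gamma^{(B-2)}$ inside it for the second test, and so on. Earlier tests remain signed parities.

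On $\Gamma_*$, a nonconstant signed parity equals $\pm\chi_T(\xi)\chi_T(\zeta)$. A matrix with this test has a $2\times2$ submatrix with positive diagonal and nonpositive antidiagonal. It cannot be additive, since the two diagonals would then have equal sums.
\end{proof}

\begin{proposition}[Indistinguishable pairs]\label{prop:pairs}
Let $h<\dim f$, fix $B$, and let $M$ be sufficiently large. Take any matrices $P_1,\dots,P_h$ on $\Gamma_M$ of rank at most $B$. Consider any $B$ matrices, each of which is either additive or of the form $\ell(P_1,\dots,P_h)$ with $\ell$ affine. Then all their tests agree on some edge and some source--target non-edge of $G_{f,M}$.
\end{proposition}

\begin{proof}
All the matrices have rank at most $hB+2$. On the copy given by Corollary~\ref{cor:many}, the additive tests are constant and the remaining tests, say $\ell_j>0$, are signed parities $\pm\chi_{T_j}$.

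We claim that the sets $T_j$ span a space of dimension at most $h$ over $\mathbb F_2$. Otherwise $h+1$ of the tests, say those of $\ell_1,\dots,\ell_{h+1}$, take all $2^{h+1}$ joint values. These are affine functions on $\R^h$, so some combination $\sum_jc_j\ell_j$ with at least one $c_j>0$ is a constant $c$. At a point where $\ell_j>0$ exactly when $c_j>0$, we get $c>0$. At a point with the opposite outcomes, we get $c\le0$. This contradiction proves the claim.

All tests on the copy are therefore determined by $h$ parities. Since $h<\dim f$, two sign vectors agree on these parities and have different values of $f$. Both occur in the copy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
For part 1, apply Construction~II to parities that determine $f$. One further test, $-S^{(1)}>0$, lets the aggregator identify the pairs with zero scores and reject them. Part 2 is Proposition~\ref{prop:pairs} applied to the score matrices.

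For part 3, a bound on $D_K$ bounds both the number of heads and their width. By Corollary~\ref{cor:many}, for large $M$ all tests $S^{(k)}>\tau$ are signed parities on a copy of $\Gamma_*$. So $f^{-1}(0)$ is the set on which certain signed parities all equal $-1$, and this is a coset. Conversely, every proper coset has such a description with nonconstant parities. Construction~II with suitable signs and $\tau=0$ then recognizes the graph.
\end{proof}

\paragraph{Consequence for sign-rank.}
For all $h$ and $r$, some union of $h+1$ matrices of sign-rank at most $4$ is not a Boolean function of any $h$ matrices of sign-rank at most $r$. Also, three points of $\{\pm1\}^2$ do not form a coset. Hence, for every $r$, some intersection of two matrices of sign-rank at most $4$ is not a union of $r$ matrices of sign-rank at most $r$.

\section{Extensions to Softmax, Values and Depth}

\subsection{Softmax attention}

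\begin{theorem}[Softmax hierarchy]\label{thm:softmax}
Let $h<\dim f$, and fix $B$ and $\gamma\in(0,1)$. For all sufficiently large $M$, no $h$ softmax heads of width at most $B$ recognize $G_{f,M}$ with relative margin $\gamma$, even on contexts of length two. For $f=\OR_{h+1}$, there are $h+1$ heads of width $10$ that do so on all contexts.
\end{theorem}

\begin{proof}
The upper bound is Construction~III. In the context $\{p,q\}$,
\begin{equation}\label{eq:logistic}
w^{(k)}_{pq}=\frac1{1+e^{-P_k(p,q)}},\qquad
P_k(p,q)=\frac{S^{(k)}_{pq}-S^{(k)}_{pp}}{\sqrt{d_k}},
\end{equation}
and $P_k$ has rank at most $B+1$. For $1\le j\le\lceil h/\gamma\rceil$, the condition $w^{(k)}_{pq}>j\gamma\tau/h$ is an affine test of $P_k$. By Proposition~\ref{prop:pairs}, some edge and some non-edge agree on all these tests.

On the non-edge every weight is below $\tau$, and hence below the highest threshold. So, in each head, the two pairs have weights that differ by at most $\gamma\tau/h$. Their aggregated scores differ by at most $\gamma\tau$, whereas the margin requires $2\gamma\tau$.
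\end{proof}

\subsection{Adding a value channel}

In the \emph{pair task}, the input is a target $q$ followed by a source $p$. The model must report $f(\sigma(p,q))$ at the source position. A \emph{$B$-bounded block} outputs
\[
\Phi\Big(\emb_p+\sum_{k=1}^hW_k\big((1-w^{(k)}_{pq})\emb_p+w^{(k)}_{pq}\emb_q\big)\Big).
\]
Here $d_{\mathrm{model}}$, the embedding norms, the operator norms of the value--output matrices $W_k$, and the Lipschitz constant of the real-valued readout $\Phi$ are all at most $B$. The key and query weights are unrestricted. The block solves the task if its output is at least $1$ on edges and at most $-1$ on non-edges.

\begin{theorem}[Hierarchy for a block with values]\label{thm:block}
Let $h<\dim f$ and fix $B$. For all sufficiently large $M$, no $B$-bounded block with $h$ heads solves the pair task on $G_{f,M}$. For $f=\OR_H$, a $(6H+4)$-bounded block with $H$ heads solves it for every $M$.
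\end{theorem}

\begin{proof}
The output is a Lipschitz function of $(\emb_p,\emb_q,w^{(1)}_{pq},\dots,w^{(h)}_{pq})$. Its Lipschitz constant, and the dimension and diameter of its domain, are bounded in terms of $B$ and $h$. So there are boundedly many thresholds on these coordinates such that two inputs agreeing on all of them have outputs within $1$ of each other. Thresholds on embedding coordinates are additive tests. Thresholds on weights are affine tests of the matrices in \eqref{eq:logistic}, which have rank at most $B+1$. Proposition~\ref{prop:pairs} gives the lower bound.

For the upper bound, rescale the embeddings of Construction~I to have norm at most $1$, and absorb the scale into the queries. Append one coordinate that indicates targets and one zero coordinate. Let each $W_k$ copy the first of these into the second. As the logits are scaled up, the second coordinate tends to the number of positive $s_k$. Let $\Phi$ be four times this coordinate, minus two.
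\end{proof}

\subsection{Multiple layers}

Consider causal Transformers on the pair task. Each of the $L$ layers has $h$ hard-attention heads followed by a ReLU network, with residual connections and no normalization. At the source position, a head attends to the target if that score strictly exceeds the source's score with itself, and attends to the source otherwise. The answer is given by thresholding an affine function of the final source state. The model has \emph{size at most $B$} if the state dimension, the head width and the number of ReLU units per layer are at most $B$. Embeddings and weights are arbitrary, and no margin is required.

An \emph{$(L,h)$ parity decision tree} proceeds in $L$ rounds. In each round it queries at most $h$ parities of $\sigma$, chosen according to the answers from earlier rounds.

\begin{theorem}[Heads versus depth]\label{thm:deep}
Fix $f$, $L$ and $h$. Transformers with $L$ layers, $h$ heads per layer and size bounded independently of $M$ solve the pair task on every $G_{f,M}$ if and only if $f$ has an $(L,h)$ parity decision tree.
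\end{theorem}

\begin{proof}
\emph{From a Transformer to a tree.} The states at the target position depend only on $q$. At the source position the model makes at most $L(h+B)$ binary choices, one per head and one per ReLU unit. If all earlier choices are forced to take prescribed values, the current source state has the form $\phi(p)+\psi(q)$. Under any such history, the next ReLU pre-activation or the final readout is an additive matrix. The score difference of a head is a sum of at most $B$ entrywise products of two additive matrices, so it has rank at most $4B$.

Over all histories there are boundedly many of these matrices. Apply Corollary~\ref{cor:many} to all of them. On the resulting copy, the history before a layer determines $h$ signed parities that give the choices of its heads. The subsequent ReLU choices, and in the end the output, are constants determined by the history. This is an $(L,h)$ parity decision tree. It computes $f$ because every sign vector occurs in the copy.

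\emph{From a tree to a Transformer.} For every $T$, store the query of Construction~II in each source embedding and its key in each target embedding. Also store a flag that indicates targets. Each head uses the concatenation of all stored keys as its key, which is zero for a source, and uses the flag as its value. If its query contains the stored query for $T$ in the corresponding block and zeros elsewhere, the head returns the bit $\one\{\chi_T(\sigma)=1\}$. Write this bit to a fresh coordinate.

The first layer reads its queries from the embedding. After each layer, a ReLU network computes the indicator $n\in\{0,1\}$ of each node of the tree from the bits found so far. It then writes the next queries to fresh coordinates, using
\[
nz=\mathrm{ReLU}\big(z-K(1-n)\big)-\mathrm{ReLU}\big(-z-K(1-n)\big)\qquad(|z|\le K).
\]
The readout sums the indicators of the accepting leaves. The constant $K$ depends on $M$, but the size does not.
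\end{proof}

\paragraph{Consequence.}
For $\OR_H$, bounded size is possible exactly when $Lh\ge H$, because the leaf containing $(-1,\dots,-1)$ must be a single point. Depth can also save exponentially many heads. Let $f$ use $k$ address bits to select one of $2^k$ data bits. Two layers with $k$ heads suffice. No nontrivial translation of the cube preserves $f$, so $\dim f=k+2^k$, and one layer needs that many heads.

\section{Proof of the Parity Theorem}\label{sec:proof}

We write $P(p,q)=\langle u(p),v(q)\rangle$ and pass to a limit of larger and larger configurations. In a poorly chosen basis, the normalized inner products may tend to zero near $s=0$, and the limit then says nothing about signs there. The main step is to choose a basis in which this does not happen. We then find a leading monomial in $s$, whose sign is the required parity.

The term $x\star y$ is essential. Without it, the test $\sum_iK^{b_i-a_i}>1$ would compute the union with one head of width $H$, for large $K$. The term does its work through the averaging over $x$ in Lemma~\ref{lem:smoothing}.

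\subsection{Analytic preliminaries}

The three lemmas of this subsection are proved in Appendix~\ref{app}. We call $x\in(\R^2)^H$ a \emph{direction}. A \emph{box} is a nonempty bounded open box in $\R^H$ with rational corners.

\begin{lemma}[Typical projections are continuous]\label{lem:smoothing}
Let $q$ be a standard Gaussian target, and let $Z$ be a bounded random variable on the same probability space. For almost every $x$, the signed measure $A\mapsto\E[Z\,\one\{t_x(q)\in A\}]$ has a continuous density $[Z]_x$ whose weak first derivatives lie in $L^2(\R^H)$. The function $[Z]_x(t)$ can be taken Borel in $(x,t)$.
\end{lemma}

A \emph{marked target} is a random pair $(q,v)$ in which $q$ is a standard Gaussian target and $v$ is a unit vector in some $\R^r$. Put $\Sigma_x=[vv^\top]_x$, and let $\Pi_x(t)$ be the orthogonal projection onto the range of $\Sigma_x(t)$. The trace of $\Sigma_x$ is the Gaussian density of $t_x=t_x(q)$, so $\Sigma_x(t)$ is never zero.

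For a bounded Borel matrix function $C$, we have $\E|C(t_x)v|^2=\int\tr(C\Sigma_xC^\top)\,dt$. Rescaling $C$ pointwise, we obtain for every Borel $C$ that
\begin{equation}\label{eq:annihilate}
C(t_x)v=0\ \text{almost surely}\quad\Longleftrightarrow\quad C\,\Pi_x=0\ \text{almost everywhere}.
\end{equation}
In particular, $\Pi_x(t_x)v=v$ almost surely.

\begin{lemma}[Ranges are smooth]\label{lem:regular}
For every marked target, every $k$, and almost every $x$, the function $\Pi_x$ is $C^k$ on a dense open subset of $\R^H$.
\end{lemma}

For an event $\mathcal E$, let $\spn(v;\mathcal E)=\ran\E[vv^\top\one_{\mathcal E}]$. This is the smallest subspace that contains $v$ almost surely on $\mathcal E$.

\begin{lemma}[Few spans]\label{lem:countable}
For a fixed random unit vector $v$, only countably many subspaces have the form $\spn(v;\mathcal E)$.
\end{lemma}

We also use a standard fact. If $R$ is a Borel function on a Euclidean space and $T_\eps$ are volume-preserving affine maps tending to the identity, then
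\begin{equation}\label{eq:lusin}
R\circ T_\eps\to R\quad\text{locally in measure.}
\end{equation}
This is clear for continuous $R$ and follows in general from Lusin's theorem.

\subsection{Choosing the basis}

\begin{definition}[Local rank]
For a marked target, put
\[
\kappa_x(v)=\max_U\ \min_{O\subseteq U}\ \dim\spn(v;t_x\in O),
\]
where $U$ and $O$ range over boxes. Its \emph{local rank} is the essential supremum of $\kappa_x(v)$ over $x$.
\end{definition}

Let $q_1,q_2,\dots$ be targets whose empirical measures converge weakly to the standard Gaussian. For each $N\ge r$, let $v_{N,1},\dots,v_{N,N}\in\R^r$ be vectors of which any $r$ are linearly independent. Call a marked target a \emph{limit} if, for some invertible matrices $g_N$, its law is the weak limit along a subsequence of the empirical laws of
\[
\big(q_j,\ g_Nv_{N,j}/|g_Nv_{N,j}|\big),\qquad j\le N.
\]

\begin{proposition}[Full local rank]\label{prop:full}
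Some limit has local rank $r$.
\end{proposition}

\begin{proof}
Limits exist by tightness. Choose one, $(q,v)$, whose local rank $\kappa$ is as large as possible, and suppose that $\kappa<r$. Pass to its subsequence, and replace the vectors by their normalized images under $g_N$. Write $\E_N$ for the average over $j\le N$.

\step{Step 1: Slabs with a common span.}
For a set of directions of positive measure, $\kappa_x(v)=\kappa$. For such an $x$, take a box attaining the maximum in the definition, and then a sub-box attaining the minimum. All sub-boxes of the latter have the same span, of dimension $\kappa$. The rank of the continuous matrix $\Sigma_x$ is lower semicontinuous, so it is constant on the closure of some smaller box. There its nonzero eigenvalues are bounded below.

There are countably many boxes and, by Lemma~\ref{lem:countable}, countably many possible spans. We can therefore fix a box $U$, a $\kappa$-dimensional subspace $F$, a number $\eta>0$, and a Borel set $\mathcal D$ of directions of positive measure such that, for $x\in\mathcal D$,
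\begin{equation}\label{eq:slab}
\spn(v;t_x\in O)=F\ \text{ for every box }O\subseteq U,
\qquad \Sigma_x\succeq\eta\,\Pi_x\ \text{ on }U.
\end{equation}

These spans survive the removal of a small amount of mass. For $x\in\mathcal D$, a box $O\subseteq U$ and an event $\mathcal E$, we claim that
\begin{equation}\label{eq:robust}
[\one_{\mathcal E^c}]_x<\eta\ \text{ on }O
\quad\Longrightarrow\quad
\spn(v;\mathcal E\cap\{t_x\in O\})=F.
\end{equation}
To see this, let $z$ be orthogonal to the span in question. Almost surely on $\{t_x\in O\}$, we have $\langle z,v\rangle^2\le|\Pi_x(t_x)z|^2\one_{\mathcal E^c}$. Hence, almost everywhere on $O$,
\[
\eta|\Pi_xz|^2\le z^\top\Sigma_xz\le[\one_{\mathcal E^c}]_x\,|\Pi_xz|^2 .
\]
This forces $\Pi_xz=0$ almost everywhere on $O$, so $z\perp F$ by \eqref{eq:slab}.

Let $\Omega_x$ be the slab $\{q:t_x(q)\in U\}$, and put $\theta=\eta|U|/3$. Then $\Pr(\Omega_x)=\int_U\tr\Sigma_x\ge3\theta$. The map $x\mapsto\one_{\Omega_x}$ is continuous in $L^1$ of the Gaussian measure. Intersecting $\mathcal D$ with a suitable small ball, we may therefore assume that
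\begin{equation}\label{eq:close}
\Pr(\Omega_x\triangle\Omega_{x'})\le\theta\qquad(x,x'\in\mathcal D).
\end{equation}
Let $\rho(q)$ be the average of $\one_{\Omega_x}(q)$ over $x\in\mathcal D$. Then $\E\rho\ge3\theta$, and $\E|\rho-\one_{\Omega_x}|\le\theta$ for $x\in\mathcal D$. By dominated convergence, $\rho$ is continuous wherever all $y_i\ne0$. It can thus be used as a weight when passing to weak limits.

\step{Step 2: Magnifying the deviation from $F$.}
Write $z=(z_1,z_2)\in F\oplus F^\perp$, and put $\psi(z)=|z_2|/\max(|z_1|,|z_2|)$. This function is continuous and scale invariant on $\R^r\setminus\{0\}$. For a linear map $K:F\to F^\perp$ and $\delta>0$, define
\[
g_{K,\delta}(z)=\big(z_1,\ (z_2-Kz_1)/\delta\big),
\qquad
\Psi_N(\delta)=\inf_K\E_N\big[\rho(q)\,\psi(g_{K,\delta}v)\big].
\]
For $\delta\le\delta'$ we have $\Psi_N(\delta')\le\Psi_N(\delta)\le(\delta'/\delta)\Psi_N(\delta')$, so $\Psi_N$ is continuous. In the limit, $v\in F$ almost surely on each $\Omega_x$ with $x\in\mathcal D$. Taking $K=0$ therefore shows that $\Psi_N(1)\to0$.

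Now fix $N$ and let $\delta$ be sufficiently small. By linear independence, no $\kappa$-dimensional subspace comes within $\delta$ of more than $\kappa$ of the unit vectors $v_{N,j}$. A unit vector at distance at least $\delta$ from $\{z_2=Kz_1\}$ has $\psi(g_{K,\delta}v)=1$. Hence $\Psi_N(\delta)\ge\E_N\rho-\kappa/N$, which exceeds $\theta$ for large $N$.

For large $N$ we can thus choose $\delta_N$ with $\Psi_N(\delta_N)=\theta$, and $K_N$ attaining the infimum to within $1/N$. Let $v'$ be the normalization of $g_{K_N,\delta_N}v$, and pass to a joint weak limit $(q,v,v')$ along a further subsequence. Then $(q,v')$ is again a limit, so its local rank is at most $\kappa$. Since $g_{K,1}g_{K_N,\delta_N}=g_{K_N+\delta_NK,\delta_N}$, we obtain
\begin{equation}\label{eq:minimal}
\E[\rho\,\psi(v')]=\theta,
\qquad
\E[\rho\,\psi(g_{K,1}v')]\ge\theta\quad\text{for every }K.
\end{equation}
The relation $|v_1|v_1'=|v_1'|v_1$ also passes to the limit. Consequently,
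\begin{equation}\label{eq:parallel}
v_1'=|v_1'|\,v\quad\text{almost surely on }\Omega_x,\ \text{for each }x\in\mathcal D.
\end{equation}

Call a subspace a \emph{lift} if it has the form $\{z_2=Kz_1\}$, that is, if it projects bijectively onto $F$. We will find a lift that contains $v'$ almost surely on $\{\rho>0\}$. This contradicts the inequality in \eqref{eq:minimal}.

\step{Step 3: A gap in the possible densities.}
Let $\mathcal L$ be the set of lifts of the form $\spn(v';\mathcal E)$. It is countable by Lemma~\ref{lem:countable}. Remove a null set from $\mathcal D$, which does not change $\rho$, so that the following hold for every remaining $x$. First, $\kappa_x(v')\le\kappa$. Second, the density $[\one\{v_1'=0\}]_x$ and all the densities
\[
m_{x,F'}=[\one\{v'\notin F'\}]_x\qquad(F'\in\mathcal L)
\]
are continuous.

We claim that $m_{x,F'}$ takes no value in $(0,\eta)$ on $U$. Otherwise it takes values in $(0,\eta)$ throughout some box $U'\subseteq U$. Let $O$ be any sub-box of $U'$. By \eqref{eq:robust}, the vector $v$ spans $F$ on the event $\{v'\in F',\ t_x\in O\}$. On this event $v_1'\ne0$, because $F'$ is a lift. By \eqref{eq:parallel}, the span of $v'$ on the event projects onto $F$, and so it is all of $F'$. Since $m_{x,F'}>0$ on $O$, the span of $v'$ on $\{t_x\in O\}$ is strictly larger than $F'$. As $O$ was arbitrary, $\kappa_x(v')>\kappa$, a contradiction.

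The box $U$ is connected and $m_{x,F'}$ is continuous. Therefore
\begin{equation}\label{eq:gap}
m_{x,F'}<\eta\ \text{ somewhere on }U
\quad\Longrightarrow\quad
m_{x,F'}=0\ \text{ on all of }U.
\end{equation}

\step{Step 4: One lift serves every slab.}
Fix $x_0\in\mathcal D$. We have $\psi(v')=1$ whenever $v_1'=0$, so \eqref{eq:minimal} gives
\[
\Pr(\Omega_{x_0}\cap\{v_1'=0\})\le\E[\rho\,\psi(v')]+\theta=2\theta<\eta|U|.
\]
Hence $[\one\{v_1'=0\}]_{x_0}<\eta$ on some box inside $U$. Since $\kappa_{x_0}(v')\le\kappa$, this box has a sub-box $O$ for which $F'=\spn(v';t_{x_0}\in O)$ has dimension at most $\kappa$. By \eqref{eq:robust} with $\mathcal E=\{v_1'\ne0\}$ and by \eqref{eq:parallel}, the subspace $F'$ projects onto $F$. Thus $F'\in\mathcal L$.

The density $m_{x_0,F'}$ vanishes on $O$, and hence on $U$ by \eqref{eq:gap}. So $v'\in F'$ almost surely on $\Omega_{x_0}$. For any $x\in\mathcal D$, \eqref{eq:close} now gives $\int_Um_{x,F'}\le\theta<\eta|U|$. By \eqref{eq:gap} again, $m_{x,F'}=0$ on $U$. Averaging over $x$ gives $\E[\rho\,\one\{v'\notin F'\}]=0$, which is the required contradiction.
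\end{proof}

\subsection{Finding the copy}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
Suppose that the theorem fails for some $\Gamma$ and $r$.

\step{Step 1: Passing to a limit.}
Choose sequences of distinct sources and of distinct targets such that all $s_i$ are nonzero and both empirical measures converge weakly to the standard Gaussian. Independent Gaussian samples have these properties almost surely. On the first $N$ sources and targets, there is a matrix $P_N$ of rank at most $r$ whose test is not a signed parity on any copy of $\Gamma$.

Subtract a small positive constant and increase $r$ by one, so that $P_N$ has no zero entries and its test is unchanged. Write $P_N(p,q)=\langle u_N(p),v_N(q)\rangle$ in $\R^r$. A small perturbation makes any $r$ of the target vectors independent without changing a sign.

Apply Proposition~\ref{prop:full}. Replace $v_N$ by $g_Nv_N$ and $u_N$ by $g_N^{-\top}u_N$, and normalize both to unit length. The signs are again unchanged. Along a subsequence, the empirical laws of $(p,u_N(p))$ and $(q,v_N(q))$ converge to measures $\mu$ and $\nu$, and $\nu$ has local rank $r$.

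Represent $\nu$ as the law of $(q,v(q,\omega))$, where $v$ is a Borel function and $\omega$ is uniform on $[0,1]$ and independent of $q$. Represent $\mu$ in the same way and fix a typical value of its auxiliary variable. This gives a Borel unit vector $u(p)$ with $(p,u(p))\in\operatorname{supp}\mu$ for almost every $p$.

\step{Step 2: Vanishing has finite order.}
For a set of directions $x$ of positive measure, there is a box on every sub-box of which $v$ spans $\R^r$. By Lemma~\ref{lem:regular}, for almost every such $x$ we may shrink the box so that $\Pi_x$ is $C^r$ on it. For $0\le j\le r$, put
\[
J_j(t)=\sum_{|\alpha|\le j}\ran\partial^\alpha\Pi_x(t).
\]
Shrink the box again so that each $J_j$ has constant dimension. These $r+1$ dimensions are nondecreasing and lie between $1$ and $r$, so $J_j=J_{j+1}$ for some $j<r$.

Locally, $J_j$ has a $C^1$ basis made of columns of the matrices $\partial^\alpha\Pi_x$ with $|\alpha|\le j$. The derivatives of these basis vectors lie in $J_{j+1}=J_j$. Hence $J_j$ is constant on the box. It contains every $\ran\Pi_x(t)$ there, so it equals $\R^r$. The matrices $\partial^\alpha\Pi_x$ are symmetric. Thus, for every $a$ in the box and every $u\ne0$, some $\partial^\alpha\Pi_x(a)u$ with $|\alpha|<r$ is nonzero.

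\step{Step 3: A leading monomial.}
Choose $\lambda_1,\dots,\lambda_H\in[1,1+1/r]$ linearly independent over $\mathbb Q$. The numbers $\lambda\cdot\alpha$ with $|\alpha|<r$ are distinct and less than $r$. Put $\Delta_\eps=\operatorname{diag}(\eps^{\lambda_1},\dots,\eps^{\lambda_H})$, and let $\eps\to0$ through $1,\frac12,\frac13,\dots$. Let $\mathcal S$ be the finite set of vectors $s(p',q')$ that occur in $\Gamma$. None of them has a zero coordinate.

Take $p=(x,a)$ as in Step 2. Among the $\alpha$ with $|\alpha|<r$ and $\partial^\alpha\Pi_x(a)u(p)\ne0$, choose the one that minimizes $\lambda\cdot\alpha$. Taylor's theorem, with remainder $O(\eps^r)$, gives
\begin{equation}\label{eq:monomial}
\frac{\Pi_x(a+\Delta_\eps s)\,u(p)}{\eps^{\lambda\cdot\alpha}s^\alpha}\longrightarrow c(p)
\quad\text{for all }s\in\mathcal S,
\qquad c(p)\in\ran\Pi_x(a)\setminus\{0\}.
\end{equation}
The range condition follows from the continuity of $\Pi_x$ at $a$. For each $\alpha$, the sources satisfying \eqref{eq:monomial} form a Borel set. By Fubini's theorem, one of these finitely many sets has positive measure. Fix such an $\alpha$ and call its set $A$.

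Use coordinates $z=(x,a,y,\omega)$ with Lebesgue measure, and put
\[
p(z)=(x,a),\qquad q(z,s)=(y,\ a+s-x\star y).
\]
Then $s(p(z),q(z,s))=s$. For $s\in\mathcal S$, define
\[
R^s_\eps(z)=\frac{\langle u(p(z)),\,v(q(z,\Delta_\eps s),\omega)\rangle}{\eps^{\lambda\cdot\alpha}s^\alpha},
\qquad
R(z)=\langle c(p(z)),\,v(q(z,0),\omega)\rangle
\]
when $p(z)\in A$, and let both functions be zero otherwise.

By \eqref{eq:annihilate}, replacing $u$ by $\Pi_x(a+\Delta_\eps s)u$ changes $R^s_\eps$ only on a null set. By \eqref{eq:lusin}, applied to translation in $a$, the vector $v(q(z,\Delta_\eps s),\omega)$ tends to $v(q(z,0),\omega)$ locally in measure. Together with \eqref{eq:monomial}, this proves that
\begin{equation}\label{eq:converge}
R^s_\eps\to R\quad\text{locally in measure, for every }s\in\mathcal S.
\end{equation}
The limit does not vanish identically. If $\varphi$ is the Gaussian density of targets, then for almost every $p\in A$,
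\[
\iint R(z)^2\,\varphi(q(z,0))\,dy\,d\omega=c(p)^\top\Sigma_x(a)\,c(p)>0 .
\]
So there are a sign $\varsigma$ and a bounded set $Z_0$ of positive measure on which $\varsigma R$ is bounded below by a positive constant.

\step{Step 4: Placing $\Gamma$ near a typical point.}
Let $p'=(x',a')$ and $q'=(y',b')$ belong to $\Gamma$. Put $\hat x=(\eps^{\lambda_i/2}x_i')_i$ and $\hat y=(\eps^{\lambda_i/2}y_i')_i$, and define
\begin{align*}
p'_\eps(z)&=\big(x+\hat x,\ \ a+\hat x\star y+\Delta_\eps a'\big),\\
q'_\eps(z)&=\big(y+\hat y,\ \ a-x\star y-x\star\hat y+\Delta_\eps b'\big).
\end{align*}
The first point does not depend on $q'$, and the second does not depend on $p'$. Expanding the products gives
\begin{equation}\label{eq:zoom}
s\big(p'_\eps(z),q'_\eps(z)\big)=\Delta_\eps\,s(p',q'),
\end{equation}
so these points form a copy of $\Gamma$ for every $z$.

Fix a pair $(p',q')$, and write $s=s(p',q')$ and $T_\eps z=(p'_\eps(z),y+\hat y,\omega)$. The maps $T_\eps$ are affine, preserve volume and tend to the identity. Also $p(T_\eps z)=p'_\eps(z)$ and, by \eqref{eq:zoom}, $q(T_\eps z,\Delta_\eps s)=q'_\eps(z)$. Now \eqref{eq:converge} and \eqref{eq:lusin} show that
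\[
R^s_\eps\circ T_\eps=(R^s_\eps-R)\circ T_\eps+R\circ T_\eps\longrightarrow R
\]
locally in measure. There are finitely many pairs. For small $\eps$ there is therefore a subset of $Z_0$ of positive measure on which, for all pairs at once,
\begin{equation}\label{eq:signs}
\sgn\big\langle u(p'_\eps(z)),\,v(q'_\eps(z),\omega)\big\rangle
=\varsigma\prod_{i=1}^H\sigma_i(p',q')^{\alpha_i}.
\end{equation}
The right side is a signed parity.

\step{Step 5: Returning to a finite configuration.}
For fixed $y$, the map $(x,a)\mapsto p'_\eps(z)$ is a translation. For fixed $x$, the map $(a,y)\mapsto q'_\eps(z)$ is affine and invertible. Hence, for almost every $z$, all the points $(p'_\eps(z),u(p'_\eps(z)))$ lie in $\operatorname{supp}\mu$ and all the points $(q'_\eps(z),v(q'_\eps(z),\omega))$ lie in $\operatorname{supp}\nu$. Fix such a $z$ that satisfies \eqref{eq:signs}.

By weak convergence, any neighborhood of any of these finitely many points contains an atom of the corresponding empirical measure, for all large $N$ in the subsequence. The signs in \eqref{eq:zoom} and \eqref{eq:signs} are nonzero, so they persist under small perturbations. We obtain a copy of $\Gamma$ on which the test of $P_N$ is a signed parity, contrary to the choice of $P_N$.
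\end{proof}

\section{Limitations}

The lower bounds show that the required width is unbounded, but they give no rate and make no prediction at practical vocabulary sizes. On the grids, for fixed $H$, the growth is at most polylogarithmic in $M$, by rational approximation of the sign function as in \cite{brs}. Our graphs are dense and geometrically structured, so the results do not quantify the advantage observed in \cite{adler} for permutation graphs with fixed random embeddings.

The softmax lower bounds assume a fixed margin, and the matching constructions use key--query weights that grow with $M$. The multi-layer theorem concerns hard attention on two tokens without normalization layers. We do not know whether the width $4$ in Corollary~\ref{cor:hierarchy} can be lowered, and we do not address whether training finds these solutions.

\appendix
\section{Proofs of the Analytic Lemmas}\label{app}

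\subsection{Continuity of typical projections}

\begin{proof}[Proof of Lemma~\ref{lem:smoothing}]
For $\xi\in\R^H$, put $\zeta_\xi(y)=\E[Ze^{\mathrm i\xi\cdot b}\mid y]$. For fixed $y$, this is the Fourier transform of a bounded function times a Gaussian density. By Plancherel's theorem, $\int\E_y|\zeta_\xi(y)|^2\,d\xi<\infty$.

The measure in the lemma has Fourier transform $\widehat Z_x(\xi)=\E_y[e^{\mathrm i\xi\cdot(x\star y)}\zeta_\xi(y)]$. For independent standard Gaussian $x,y,y'$,
\[
\E_x|\widehat Z_x(\xi)|^2=\E_{y,y'}\big[k_\xi(y,y')\,\zeta_\xi(y)\overline{\zeta_\xi(y')}\big],
\qquad
k_\xi(y,y')=\prod_{i=1}^He^{-\xi_i^2|y_i-y_i'|^2/2}.
\]
Put $W(\xi)=\prod_i(1+\xi_i^2)$. Each $y_i'$ is two-dimensional, so $\E_{y'}k_\xi(y,y')\le1/W(\xi)$ for every $y$. Using $2|\zeta\zeta'|\le|\zeta|^2+|\zeta'|^2$ and the symmetry of $k_\xi$, we get
\[
W(\xi)\,\E_x|\widehat Z_x(\xi)|^2\le\E_y|\zeta_\xi(y)|^2 .
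\]
Thus $\int W|\widehat Z_x|^2<\infty$ for almost every $x$. Since $W\ge1+|\xi|^2$, the measure has a density with weak first derivatives in $L^2$. Since $1/W$ is integrable, Cauchy--Schwarz gives $\widehat Z_x\in L^1$. Fourier inversion then gives a continuous version of the density that is Borel in $(x,t)$. We set it to zero for the exceptional $x$.
\end{proof}

\subsection{Smoothness of ranges}

A Borel function $R$ has \emph{derivative in measure} $R'$ in the direction $e$ if $(R(\cdot+\eps e)-R)/\eps\to R'$ locally in measure. This derivative is unique up to null sets. It equals the weak derivative on any open set where $R\in W^{1,2}_{\mathrm{loc}}$. By \eqref{eq:lusin} and the mean value theorem, the product rule and the chain rule for smooth functions hold.

Such functions can also be glued. Suppose that on each part of a countable Borel partition, $R$ agrees with some function that is differentiable in measure. Then $R$ is differentiable in measure. Indeed, by \eqref{eq:lusin}, a point and its translate by $\eps e$ lie in the same part outside a set whose measure tends locally to zero. For the same reason, the chain rule can be applied separately on each part.

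If a set $C$ of columns of a matrix is a basis of its range, the projection onto the range is $C(C^\top C)^{-1}C^\top$. This formula has two consequences. The range and kernel projections of a symmetric matrix that is differentiable in measure are themselves differentiable in measure. Also, $\Pi_x$ is continuous and lies in $W^{1,2}_{\mathrm{loc}}$ on the dense open set where the rank of $\Sigma_x$ is locally constant.

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
We use induction on $k$, for all marked targets in all dimensions at once. The case $k=0$ was just noted. For the inductive step, we express the derivatives of $\Pi_x$ through the range projections of other marked targets.

\step{Step 1: A differentiable subspace containing $v$.}
Take independent Gaussian directions $x^1,x^2,\dots$, and put
\[
\mathcal V_j(q)=\bigcap_{l\le j}\ran\Pi_{x^l}(t_{x^l}(q)),
\qquad
\mathcal V(q)=\bigcap_j\mathcal V_j(q).
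\]
Fix $q$, and let $x$ be another independent Gaussian direction. For every $j$,
\[
\Pr\big(\mathcal V(q)\not\subseteq\ran\Pi_x(t_x(q))\big)
\le\E\big[\dim\mathcal V_j(q)-\dim\mathcal V_{j+1}(q)\big].
\]
The right sides sum to at most $r$, so the probability is zero. By Fubini's theorem we can fix a sequence of nonexceptional directions $x^l$ such that $\mathcal V(q)\subseteq\ran\Pi_x(t_x(q))$ for almost every $(x,q)$. By \eqref{eq:annihilate}, $v\in\mathcal V(q)$ almost surely.

Let $Q(q)$ be the projection onto $\mathcal V(q)$. Translating $b$ translates every $t_x(q)$ by the same vector. So $q\mapsto\Pi_x(t_x(q))$ has derivative in measure $(\partial_i\Pi_x)(t_x(q))$ in the coordinate $b_i$. The space $\mathcal V_j(q)$ is the kernel of $\sum_{l\le j}\big(I-\Pi_{x^l}(t_{x^l}(q))\big)$, and for each $q$ the sequence $\mathcal V_j(q)$ is eventually constant. By gluing, $Q$ has a derivative in measure $\partial_iQ$ in the coordinate $b_i$.

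\step{Step 2: An identity for the derivative.}
For almost every $x$, the identity $\Pi_x(t_x(q))Q(q)=Q(q)$ holds for almost every $q$. Differentiate it in $b_i$ and apply the result to $v$. With $\dot v=(\partial_iQ)(q)\,v$, we obtain
\begin{equation}\label{eq:prolong}
(\partial_i\Pi_x)(t_x)\,v=\big(I-\Pi_x(t_x)\big)\,\dot v\quad\text{almost surely.}
\end{equation}
The vector $\dot v$ does not depend on $x$. Hence $\tilde v=(v,\dot v)/|(v,\dot v)|$ defines a marked target in dimension $2r$.

Let $Y_x(t)$ and $\dot Y_x(t)$ be the first and last $r$ rows of its range projection. Applying \eqref{eq:annihilate} to $\tilde v$ turns \eqref{eq:prolong} into
\[
(\partial_i\Pi_x)\,Y_x=(I-\Pi_x)\,\dot Y_x\quad\text{almost everywhere.}
\]
The first half of $\tilde v$ is a positive multiple of $v$. By \eqref{eq:annihilate}, a Borel matrix function therefore annihilates $Y_x$ almost everywhere exactly when it annihilates $\Pi_x$ almost everywhere. So these matrices have the same range almost everywhere, and $Y_xY_x^+=\Pi_x$, where $+$ denotes the pseudoinverse. Consequently,
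\[
(\partial_i\Pi_x)\,\Pi_x=C_i\quad\text{almost everywhere},\qquad\text{where }C_i=(I-\Pi_x)\,\dot Y_xY_x^+ .
\]
Differentiating $\Pi_x^2=\Pi_x$ now gives $\partial_i\Pi_x=C_i+C_i^\top$ almost everywhere.

\step{Step 3: Gaining one derivative.}
By the inductive hypothesis, for almost every $x$, the matrices $\Pi_x$, $Y_x$ and $\dot Y_x$ are $C^k$ on a dense open set. On a smaller dense open set, $Y_x$ and $\Sigma_x$ have locally constant rank. There $C_i$ is $C^k$ and $\Pi_x\in W^{1,2}_{\mathrm{loc}}$. Intersect these sets over $i\le H$. On the intersection, $\Pi_x$ is continuous and all its weak first derivatives agree almost everywhere with $C^k$ functions. So $\Pi_x$ is $C^{k+1}$ there.
\end{proof}

\subsection{Countability of spans}

\begin{proof}[Proof of Lemma~\ref{lem:countable}]
If $F=\spn(v;\mathcal E)$, then there is an integer $n\ge1$ such that
\[
\E\big[\langle z,v\rangle^2\,\one\{v\in F\}\big]\ge1/n
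\quad\text{for every unit vector }z\in F.
\]
Let $F\ne F'$ satisfy this with the same $n$, and suppose without loss of generality that $F\not\subseteq F'$. Choose a unit vector $z\in F$ orthogonal to $F\cap F'$. The inequality gives $\Pr(v\in F\setminus F')\ge1/n$.

For each $n$, the indicators of these subspaces are thus $1/n$-separated in $L^1$ of the law of $v$. That space is separable, so there are only countably many of them.
\end{proof}

\end{document}
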